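# Two-Sided Bounds for Bayes Error Rate and Shannon Entropy from Fewer Samples than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unknown densities in a known linear space of dimension $k$, such as mixtures of $k$ known components. The components may overlap arbitrarily and need not be smooth, bounded or light-tailed. From $N\gtrsim k/\log k$ samples, we approximate the Bayes error rate within $\mathcal O(\sqrt{k/(N\log k)})$ and the Shannon entropy within $\mathcal O(k/(N\log k)+\sqrt{(1+\nu)/N})$, where $\nu$ is the variance of the log-density. These rates were known for disjoint bins, where they are optimal. When $k\to\infty$ and $N/(k\log k)\to\infty$, we find the exact worst-case constant for the Bayes error. We also study multiplicative bounds when the distribution of the features is known. In the worst case, any factor above the Cover–Hart factor $2$ costs order $k^{1/2}$ labels, a factor just below $2$ costs order $k^{3/4}$, and the exponent jumps infinitely often as the factor approaches $1$.

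## 1. Introduction

Before collecting enough data to train a classifier, one would like to know how well any classifier can do. The answer is the Bayes error rate. Shannon entropy plays the same role for the likelihood of a density model. Each is a single number, so it may be cheaper to estimate than the distribution itself.

No convergence rate for the Bayes error holds over all distributions (Antos et al., 1999). For Lipschitz densities, Honorio & Jaakkola (2013) obtained two-sided exponential bounds for both quantities by counting samples in bins, and asked about broader classes of distributions. Their method estimates the mass of every bin, and therefore needs more samples than bins.

For $k$ disjoint bins, order $k/\log k$ samples are enough (Valiant & Valiant, 2011a;b). The optimal rates were found by Wu & Yang (2016) and Jiao et al. (2015) for entropy, and by Jiao et al. (2018) for the $L_1$ distance, which determines the Bayes error. Similar logarithmic gains hold for smoothness classes (Han et al., 2020a;b). These methods are local: distant parts of the domain use separate observations, so their errors average out. That structure is absent from a mixture of overlapping components, where one sample can affect the estimate everywhere. Outside the local setting, Kong & Valiant (2018) estimated the best linear fit from sublinear data, and the classification error of a logistic model with Gaussian features.

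Our main result is that locality is unnecessary. The optimal rates for $k$ bins hold for **every linear family of dimension $k$**, on any domain (Theorems 7 and 12). For the Bayes error, bins are the hardest family even at the level of the leading constant, once $k$ and $N/(k\log k)$ are large (Theorem 8). To our knowledge, this constant is new for bins as well.

Our second result concerns bounds of the type "at most twice the Bayes error", which the nearest neighbor rule satisfies asymptotically (Cover & Hart, 1967). Suppose that the distribution of the features is known. For every factor $C>1$ outside a sequence of thresholds, we determine the worst-case order of the number of labels needed to bracket the Bayes error within that factor (Theorem 10). We do the same for Lipschitz posteriors of bounded and unbounded variables (Theorem 11).

We build on a standard strategy: approximate the functional by one that has an unbiased estimator, and prove lower bounds by matching moments (Lepski et al., 1999; Raskhodnikova et al., 2009; Cai & Low, 2011). Unbiased statistics formed from projection kernels are also classical (Laurent, 1996; Robins et al., 2008). We add two ingredients. The first is a variance inequality that treats every point as though it were a bin of its own. The second is a procedure that learns a tight pointwise envelope of the density from too few samples to learn the density.

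## 2. Preliminaries

An example is a pair $(x,y)$ with $y\in\{+1,-1\}$, and examples are i.i.d. Let $p$ and $q$ be the densities of $x$ in the two classes, each multiplied by its class probability. The marginal density is $m=p+q$, and the Bayes error rate is
$$\mathcal B=\int\min(p,q)=\tfrac12-\tfrac12\int|p-q|.$$
For entropy we take $q=0$ and $\mathcal H=-\int p\log p$. Integrals are with respect to a fixed $\sigma$-finite measure. Unless stated otherwise, $\lesssim$ hides an absolute constant.

**Definition 1.** *A linear family is a known linear space $\mathcal S$ of integrable functions, of dimension at most $k$. We discard the points where all its members vanish. A weight is an integrable function $w>0$ such that $\mathcal S/w\subset L^2(w)$. Given an orthonormal basis $\phi$ of $\mathcal S/w$ in $L^2(w)$, the kernel and the leverage are*
$$\mathcal K(x,z)=\phi(x)^\top\phi(z),\qquad L(x)=\mathcal K(x,x).$$

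We also write $\mathcal K$ for the orthogonal projection onto $\mathcal S/w$ in $L^2(w)$. Orthonormality gives, for $g\in\mathcal S$,
$$\int Lw\le k,\qquad \int_z\mathcal K(x,z)^2w(z)=L(x),\qquad \int_z\mathcal K(x,z)g(z)=\frac{g(x)}{w(x)}.\tag{1}$$

All our estimators have the following form. Draw a Poisson number of examples, with mean $N$, and put
$$\Phi_x(u_1,u_2)=\prod_{i:\,y_i=+1}\Big(1+\frac{u_1\mathcal K(x,x_i)}N\Big)\prod_{i:\,y_i=-1}\Big(1+\frac{u_2\mathcal K(x,x_i)}N\Big).$$
Let $G_x(s,t)$ be a real polynomial, or more generally a real entire function of exponential type, depending measurably on $x$. Define
$$\widehat G_x=G_x(\partial_{u_1},\partial_{u_2})\,\Phi_x(0,0).$$
This is a finite sum, since $\Phi_x$ is a polynomial.

For disjoint bins, $1/L(x)$ is the $w$-mass of the bin containing $x$, and inequality (2) below follows from independence. It holds for every family.

**Lemma 2 (Variance).** *Let $w$ be a weight with $\int\phi\phi^\top m\preceq aI$. Put $s(x)=\int_z\mathcal K(x,z)p(z)$ and $t(x)=\int_z\mathcal K(x,z)q(z)$, so that $(s,t)=(p/w,q/w)$ if $p,q\in\mathcal S$. With $G_x$ and its derivatives evaluated at $(s(x),t(x))$, let*
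$$v(x)=\sum_{i+j\ge1}\frac{(\partial_s^i\partial_t^jG_x)^2}{i!\,j!}\Big(\frac{aL(x)}N\Big)^{i+j}.$$
*Then $\mathbb E\widehat G_x=G_x$ and $\operatorname{Var}\widehat G_x\le v(x)$. On any set $D$ where $(G_x^2+v)w$ is integrable,*
$$\operatorname{Var}\int_D\widehat G_x\,w\le\int_D\frac vL\,w.\tag{2}$$
*Two refinements hold.*

*(a) If $G_x(s,t)=g_x(s-t)$, one may take $v=\sum_{n\ge1}(g_x^{(n)})^2(aL/N)^n/n!$.*

*(b) The terms with $i+j=1$ in (2) may be replaced by*
$$\frac1N\int\big(\mathcal K[1_D\partial_sG]\big)^2p+\frac1N\int\big(\mathcal K[1_D\partial_tG]\big)^2q.$$

*Proof.* Write $\Sigma_p=\int\phi\phi^\top p$ and $\Gamma_p=\phi(x)^\top\Sigma_p\phi(x')$, and likewise for $q$ and $m$. Primes denote quantities attached to $x'$. For a Poisson process of intensity $Np$, we have $\mathbb E\prod_i(1+h(x_i))=\exp(N\int hp)$. Hence $\mathbb E\Phi_x(u)=e^{u_1s+u_2t}$ and
$$\mathbb E[\Phi_x(u)\Phi_{x'}(u')]=e^{u_1s+u_2t}\,e^{u_1's'+u_2't'}\,e^{(u_1u_1'\Gamma_p+u_2u_2'\Gamma_q)/N}.$$
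The Borel transform gives a compactly supported complex measure $\mu_x$ on $\mathbb C^2$ with $G_x(s,t)=\int e^{u_1s+u_2t}\,d\mu_x$ for all $s,t$. Then $\widehat G_x=\int\Phi_x\,d\mu_x$, which proves unbiasedness. Expanding the last exponential gives
$$\operatorname{Cov}(\widehat G_x,\widehat G_{x'})=\sum_{i+j\ge1}\frac{\partial_s^i\partial_t^jG_x\;\partial_s^i\partial_t^jG_{x'}}{i!\,j!\,N^{i+j}}\,\Gamma_p^i\Gamma_q^j.\tag{3}$$
Taking $x'=x$ proves the pointwise bound.

Fix $i+j=n$. Put $h=1_D\partial_s^i\partial_t^jG$ and $T=\int h\,\phi^{\otimes n}w$. Then
$$\iint hh'\,\Gamma_p^i\Gamma_q^j\,ww'=\langle T,(\Sigma_p^{\otimes i}\otimes\Sigma_q^{\otimes j})T\rangle\le a^n\|T\|^2=a^n\iint hh'\mathcal K^nww'.$$
We claim that the last integral is at most $\int h^2L^{n-1}w$. For $n=1$, this holds because $\mathcal K$ is a projection. For $n\ge2$, the bound $|\mathcal K|\le\sqrt{LL'}$ gives
$$|hh'\mathcal K^n|\le\tfrac12\big(h^2L^{n-2}+h'^2L'^{\,n-2}\big)\mathcal K^2,$$
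and the claim follows from (1). Summing over $i,j$ proves (2).

In case (a), the terms of order $n$ in (3) add up to $g_x^{(n)}g_{x'}^{(n)}\Gamma_m^n/(n!N^n)$, and the same argument applies. The expression in (b) is the exact integral of the first-order terms of (3). □

To use Lemma 2 we need a weight that dominates $m$ and has small mass. In the next two lemmas, assume that $k$ exceeds a large absolute constant and that $N\ge k/\log k$. Put
$$M=kN,\qquad\Lambda=\log M,\qquad a=1+1/M.$$
By Auerbach's lemma, $\mathcal S$ has a basis of unit $L_1$ norm whose coefficient functionals have norm one. Let $w_0$ be the sum of the absolute values of these basis functions. Then $\int w_0\le k$, and $|g|\le\|g\|_1w_0$ for all $g\in\mathcal S$.

**Lemma 3 (Envelope).** *Let $m\in\mathcal S$ and $\sqrt N\le n\le N$. From $n$ samples of $m$, one can construct functions $w$ and $b$ with $w_0/M\le w\le2w_0$, $0\le b\le w$ and $L\le M^3$. With probability at least $1-1/M$, there is a set $Z$ with $\int_Zw_0\le M^{-10}$ such that*
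$$w-b\le m\le w\ \text{ outside }Z,\qquad\int_{Z^c}\frac{b^2}w\lesssim\frac{k\Lambda}n,\qquad\int\phi\phi^\top m\preceq aI.$$
*On this event, $W=\int w$ satisfies $W\le1+\mathcal O(\sqrt{k\Lambda/n}+k\Lambda/n)$.*

*Proof.* Consider any weight between $w_0/M$ and $2w_0$. For $g\in\mathcal S$,
$$(g(x)/w(x))^2\le M^2\|g\|_1^2\le2kM^2\int g^2/w,$$
so $L\le M^3$. If also $m\le w$ outside a set of $w_0$-mass at most $M^{-10}$, then $m\le w_0$ gives
$$\int\phi\phi^\top m\preceq(1+M^{-7})I\preceq aI.\tag{4}$$

We use $T=\lceil\log_2\log N\rceil$ rounds. Round $j=0,\dots,T-1$ uses $n_j=2^j\lfloor n/2^T\rfloor$ fresh samples. Start from $w_0$, with $b_0=w_0$ and $Z_0=\emptyset$.

Suppose that $w_j-b_j\le m\le w_j$ outside a set $Z_j$ of $w_0$-mass at most $jM^{-11}$. Let $\mathcal K_j,L_j$ correspond to $w_j$. By (1) and (4), for $X\sim m$ the variable $w_j(x)\mathcal K_j(x,X)$ has mean $m(x)$ and variance at most $2w_j^2L_j$. Let $\widehat m(x)$ be the median of its averages over $\Theta(\Lambda)$ blocks. There are enough samples for this, since $\Lambda\le3\log N$. By the inequalities of Chebyshev and Hoeffding, for an absolute constant $c_1\ge1$,
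$$\mathbb P\big[|\widehat m(x)-m(x)|>h_j(x)\big]\le M^{-14},\qquad h_j=c_1w_j\sqrt{\Lambda L_j/n_j}.$$
By Fubini's theorem and Markov's inequality, the points where $|\widehat m-m|>h_j$ have $w_0$-mass at most $M^{-11}$, except with probability $M^{-2}$. Add them to $Z_j$ to obtain $Z_{j+1}$. Set
$$w_{j+1}=\min\{(\widehat m+h_j)_+,\,w_0\}+\frac{w_0}M,\qquad b_{j+1}=\min\Big\{w_{j+1},\,2h_j+\frac{w_0}M\Big\}.$$
Then $w_{j+1}-b_{j+1}\le m\le w_{j+1}$ outside $Z_{j+1}$. Since $T\le M$, all rounds succeed with probability at least $1-1/M$.

It remains to bound $J_j=\int_{Z_j^c}b_j^2/w_j$. Put $u_j=h_j^2/w_j$, so that $\int u_j\le\epsilon_j:=c_1^2k\Lambda/n_j$. Outside $Z_{j+1}$, consider the quantity $\min(w_{j+1},2h_j)^2/w_{j+1}$.

- If $b_j\le w_j/2$, then $w_{j+1}\ge m\ge w_j/2$, and the quantity is at most $8u_j$.
- Otherwise $w_j\le4b_j^2/w_j$, and it is at most $2h_j\le4\sqrt{u_jb_j^2/w_j}$.

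Therefore
$$\frac{b_{j+1}^2}{w_{j+1}}\le16u_j+8\sqrt{u_jb_j^2/w_j}+\frac{2w_0}M.$$
Since $\int w_0/M\le1/N\le\epsilon_j$, Cauchy–Schwarz gives $J_{j+1}\le18\epsilon_j+8\sqrt{\epsilon_jJ_j}$.

Let $\xi_j=\max(1,J_j/\epsilon_j)$. As $\epsilon_{j+1}=\epsilon_j/2$, we have $\xi_{j+1}\le52\sqrt{\xi_j}$, and $\xi_0\le N$. Thus $\xi_T\le52^2N^{2^{-T}}\le52^2e$, and $J_T\lesssim k\Lambda/n$. We output $w=w_T$ and $b=b_T$. The bound on $W$ follows from $W\le1+\sqrt{WJ_T}+2M^{-10}$. □

The set $Z$ is not observed. Clipping prevents it from affecting the estimate.

**Lemma 4.** *Condition on the event of Lemma 3 and use a fresh Poisson sample. Suppose that $G_x(s(x),t(x))^2\lesssim1+\Lambda L/N$ outside $Z$, and that $\sigma^2:=\int_{Z^c}vw/L\lesssim1$. Let $\widehat F$ be the integral against $w$ of $\widehat G_x$ clipped to $[-M^5,M^5]$. Then*
$$\mathbb E\Big|\widehat F-\int_{Z^c}G_xw\Big|\le\sigma+\mathcal O(M^{-2}).$$

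*Proof.* The set $Z$ contributes at most $2M^{-5}$ to $\widehat F$. Clipping changes $\widehat G_x$ by at most $\widehat G_x^2/M^5$, and
$$\int_{Z^c}\mathbb E[\widehat G_x^2]\,w\lesssim M+M^3\sigma^2\lesssim M^3.$$
Apply (2) to the unclipped integral over $Z^c$. □

Next we collect the facts from approximation theory that we need. Let $E_r$ be the error of the best uniform approximation to $|t|$ on $[-1,1]$ by polynomials of degree $r$. Bernstein's constant is $\beta=\lim_r rE_r\approx0.2802$. A bound like (c) below was used by Jiao et al. (2018).

**Proposition 5.** *Let $r\ge2$.*

*(a) If $P$ has degree at most $r$ and $|P|\le1$ on an interval of length $\Delta$, then $|P^{(n)}|\le7^rn!\,\Delta^{-n}$ on that interval.*

*(b) On $[0,\Delta]$, some polynomial of degree at most $r$ is within $\mathcal O(\Delta/r^2)$ of $t\log t$.*

*(c) Some polynomial $P$, of degree at most $r$ in each variable, satisfies on $[0,1]^2$ both $|P|\le1$ and*
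$$\big|P(s,t)-|s-t|\big|\lesssim\sqrt{s+t}/r+1/r^2.$$

*(d) Some real entire function $g$ of exponential type at most $1$ satisfies on $\mathbb R$ both $|g(t)-|t||\le\beta$ and $|g^{(n)}|\le3$ for all $n\ge1$.*

*Proof.* (a) Rescale the interval to $[-1,1]$. The Bernstein–Walsh bound $|P(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^r$ gives $|P(z)|\le7^r$ for $|z|\le3$. Apply Cauchy's estimate on discs of radius $2$.

(b) The case $\Delta=1$ is classical (Timan, 1963; Wu & Yang, 2016). Rescaling adds only a linear term.

(c) Substitute $s=\sin^2(\alpha/2)$ and $t=\sin^2(\alpha'/2)$. Convolve $|s-t|$ in each angle with the Jackson kernel. This kernel is an even trigonometric probability density of degree at most $r$, with second moment $\mathcal O(r^{-2})$. The result is a polynomial in $s,t$ bounded by $1$. Shifting $\alpha$ by $u$ changes $s$ by at most $\sqrt s\,|u|+u^2/4$, which gives the error bound.

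(d) The existence of $g$ with error $\beta$ is Bernstein's theorem (Bernstein, 1938; see Lubinsky, 2007). Bernstein's inequality states that $\|f'\|_\infty\le\|f\|_\infty$ for bounded entire $f$ of type at most $1$. Applied to $g(\cdot+h)-g$, it gives $|g'(t+h)-g'(t)|\le2\beta+h$. Integrating over $h\in[0,1]$ and using $|g(t+1)-g(t)|\le2\beta+1$ gives $|g'|\le3$. Bernstein's inequality then bounds the higher derivatives. □

Our lower bounds use the usual duality with moments.

**Proposition 6.** *Let $g_0<g_1$ be continuous on $[-1,1]$, and suppose that no polynomial of degree at most $r$ lies strictly between them. Then there are probability measures $\pi_0,\pi_1$ with the same first $r$ moments and $\int g_0\,d\pi_1\ge\int g_1\,d\pi_0$.*

*Proof.* By Hahn–Banach, some signed measure annihilates these polynomials and is positive on the open convex set $\{g:g_0<g<g_1\}$. Its positive and negative parts have equal mass. Normalize them to obtain $\pi_1$ and $\pi_0$, and take the infimum over this set. □

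## 3. Bayes error rate

In this section we first give additive bounds, which assume only that $p,q\in\mathcal S$. We then give multiplicative bounds for a known marginal.

### 3.1. Additive Bounds

**Theorem 7.** *There is an absolute constant $c$ such that the following holds for every linear family $\mathcal S$ of dimension at most $k$, where $k\ge2$. Let $\delta\le1/4$ and $N\ge c(k/\log k)\log(1/\delta)$. Some estimator based on $N$ examples satisfies, for all $p,q\in\mathcal S$ and with probability at least $1-\delta$,*
$$|\widehat{\mathcal B}-\mathcal B|\le c\sqrt{\frac{k\log(1/\delta)}{N\log k}}.\tag{5}$$
*If $k\to\infty$ and $N/(k\log k)\to\infty$, some estimator satisfies, with probability $1-o(1)$ and uniformly over $\mathcal S,p,q$,*
$$|\widehat{\mathcal B}-\mathcal B|\le\Big(\frac\beta2+o(1)\Big)\sqrt{\frac k{N\log k}}.\tag{6}$$

*Proof.* For (5), it suffices to obtain error $\mathcal O(\sqrt{k/(N\log k)})$ with probability $3/4$ from $\mathcal O(N)$ examples, for $N\ge k/\log k$. The median of $\mathcal O(\log(1/\delta))$ independent copies then gives the claim, after rescaling $N$. A Poisson sample is allowed, since its size exceeds $2N$ with probability at most $1/N$. By increasing $k$, we may assume that it is large.

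Apply Lemma 3 with $n=N$. We estimate $\int|p-q|=\int|s-t|\,w$ by the statistic $\widehat F$ of Lemma 4 and output $(1-\widehat F)/2$. The set $Z$ contributes at most $M^{-10}$ to this integral. Outside $Z$, we have $s,t\ge0$ and $s+t\le1$.

*The case $N\le k\log k$.* Let $r=\lfloor(\log k)/20\rfloor$ and $\Delta(x)=\max(1,\sqrt{\Lambda L(x)/N})$. With $P$ from Proposition 5(c), take
$$G_x(s,t)=\Delta\,P(s/\Delta,t/\Delta).$$
We have $\int\Delta w\le W+k\Lambda/N\lesssim k\log k/N$, and $\int(s+t)w=1$. By Cauchy–Schwarz, the bias on $Z^c$ is at most a constant times
$$\frac1r\Big(\int\Delta w\Big)^{1/2}+\frac1{r^2}\int\Delta w\lesssim\sqrt{\frac k{N\log k}}.$$
Proposition 5(a), applied in each variable, gives $|\partial_s^i\partial_t^jG_x|\le49^ri!\,j!\,\Delta^{1-i-j}$ outside $Z$. Only $i,j\le r$ contribute, so $i!\,j!\le r^{i+j}$. Also $arL/(N\Delta^2)\le1$. Therefore
$$v\le(r+1)^2\,49^{2r}\,\frac{arL}N\lesssim\frac{\sqrt k\,L}N.$$
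Thus $\sigma^2\lesssim\sqrt k\,W/N\lesssim k/(N\log k)$, because $W\lesssim\log^2k$. Since $|G_x|\le\Delta$, Lemma 4 and Markov's inequality finish this case.

*The case $N>k\log k$.* Here $W\lesssim1$. With $g$ from Proposition 5(d), take
$$G_x(s,t)=\frac{g(\omega(s-t))}\omega,\qquad\omega(x)^2=\frac{\theta N}{aL(x)},\qquad\theta=\log k-\log\log k.$$
The bias is at most
$$\beta\int\frac w\omega\le\beta\sqrt{\frac{aWk}{\theta N}}.\tag{7}$$
The $n$-th derivative in $s-t$ is at most $3\omega^{n-1}$ in absolute value. Lemma 2(a) gives $v\le9e^\theta/\omega^2$, and so
$$\sigma^2\le\frac{9aWe^\theta}{\theta N}\lesssim\frac k{N\log^2k}.\tag{8}$$
Since $|G_x|\le1+\beta/\omega$ outside $Z$, Lemma 4 applies and proves (5).

For (6), note that $k\Lambda/N\to0$. Use only $n=\lceil\sqrt{Nk\Lambda}\rceil=o(N)$ samples in Lemma 3. Then $aW\le1+o(1)$, and the total sample size is $(1+o(1))N$ with probability $1-o(1)$. The fluctuation controlled by (8) is negligible next to (7), which gives the claim. □

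For disjoint bins, the rate in (5) is optimal when $N\gtrsim k/\log k$ and $\log N\lesssim\log k$ (Jiao et al., 2018). We now show that the constant in (6) is optimal. Bernstein's constant appears in a different regime, that of bounded Gaussian means, in Cai & Low (2011).

**Theorem 8.** *Let $\mathcal S$ consist of all functions on $k$ points. Fix $\delta<1/2$ and $c'<\beta/2$, and let $k\to\infty$ and $N/(k\log k)\to\infty$. Eventually, no estimator has error at most $c'\sqrt{k/(N\log k)}$ with probability $1-\delta$ for all $p,q\in\mathcal S$. This holds even if $m$ is known to be uniform.*

*Proof.* We may give the estimator a Poisson sample of mean $N+N^{2/3}=\lambda k$. Let $f_i=\mathbb E[y\mid x=i]$, so that $\mathcal B=\frac12-\frac1{2k}\sum_i|f_i|$.

Fix a small $\eta>0$, and then $A>8$ with $A\sinh^2(A^{-1/2})\le1+\eta$. Constants below may depend on $\eta$ and $A$. Put
$$\alpha=\sqrt{A\log k/\lambda}\to0,\qquad r=\lceil(1+\eta)\sqrt A\,\log k\rceil.$$
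Apply Proposition 6 to $|t|\mp E_r$ and rescale. This gives laws $\pi_0,\pi_1$ on $[-\alpha,\alpha]$ with the same first $r$ moments, whose means of $|f|$ differ by at least $2\alpha E_r$.

Under hypothesis $h\in\{0,1\}$, draw the $f_i$ independently from $(1-\eta)\pi_h+\eta\,\mathrm{Unif}[-2\alpha,2\alpha]$. The two means of $\mathcal B$ differ by at least
$$(1-\eta)\alpha E_r=\frac{1-\eta}{1+\eta}\cdot\frac{\beta+o(1)}{\sqrt{\lambda\log k}}.$$
The standard deviations of $\mathcal B$ are $\mathcal O(\alpha/\sqrt k)$, which is of smaller order. For small $\eta$, an estimator as in the statement would therefore distinguish the hypotheses. The data at different points are independent. So it suffices to show that the squared Hellinger distance at one point is $o(1/k)$.

The number $n$ of examples at a point is $(1+o(1))\lambda$, except with probability $o(1/k)$. Condition on such an $n$. The probability of $j$ positive labels given $f$ is
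$$Q_j(f)=\binom nj2^{-n}(1+f)^j(1-f)^{n-j}.$$
Let $P_h(j)$ be its average under hypothesis $h$. The squared Hellinger distance is at most
$$\sum_j\frac{(P_0(j)-P_1(j))^2}{P_0(j)+P_1(j)}.\tag{9}$$
Each term is at most $\int Q_j\,d(\pi_0+\pi_1)$. By Hoeffding's inequality, the indices with $|2j/n-1|>3\alpha/2$ contribute at most $4e^{-n\alpha^2/8}=o(1/k)$.

There are $\mathcal O(\alpha n)$ other indices. For each of them, the uniform component and Chebyshev's inequality give
$$P_h(j)\ge\frac\eta{2\alpha(n+1)}\,\mathbb P\big[|\mathrm{Beta}(j+1,n-j+1)-\tfrac12|\le\alpha\big]\gtrsim\frac1{\alpha n}.$$

To bound the numerators, let $\tau=A^{-1/2}$. Consider the ellipse with foci $\pm\alpha$ and semi-axes $\alpha\cosh\tau$ and $\alpha\sinh\tau$. For $f$ inside it,
$$|1\pm f|\le(1\pm\operatorname{Re}f)\exp\Big(\frac{(\operatorname{Im}f)^2}{2(1-2\alpha)^2}\Big).$$
Since $Q_j(\operatorname{Re}f)\lesssim n^{-1/2}$, we get $|Q_j(f)|\le n^{-1/2}k^{(1+\eta)/2+o(1)}$ there. An analytic function bounded by $1$ inside this ellipse is within $2e^{-r\tau}/(e^\tau-1)$ of a polynomial of degree $r$ on $[-\alpha,\alpha]$ (Trefethen, 2013, Theorem 8.2). As $e^{-r\tau}\le k^{-1-\eta}$, the matching moments give
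$$|P_0(j)-P_1(j)|\le n^{-1/2}k^{-(1+\eta)/2+o(1)}.$$
These indices therefore contribute at most $\alpha^2n\,k^{-1-\eta+o(1)}=o(1/k)$ to (9). □

### 3.2. Multiplicative Bounds

When the Bayes error is small, relative accuracy is the natural requirement. We now assume that the marginal distribution of $x$ is known. It may be arbitrary.

**Definition 9.** *An estimate $\widehat{\mathcal B}$ is a $(C,\varepsilon)$-bound if*
$$\mathcal B-\varepsilon\le\widehat{\mathcal B}\le C\mathcal B+\varepsilon.$$
*For even $r\ge2$, let $C_r$ be the least $C$ for which an even polynomial $R$ of degree at most $r-2$ satisfies*
$$1\le\tfrac12(1+|f|)R(f)\le C\qquad\text{for all }f\in[-1,1].\tag{10}$$
*Put $C_0=\infty$.*

The lower inequality forces $R(0)\ge2$ and $R(1)\ge1$. Hence the optimal choices for $r=2$ and $r=4$ are $R=2$ and $R=2-f^2$. They give
$$C_2=2,\qquad C_4=\frac{17+7\sqrt7}{27}\approx1.316.$$
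We have $C_r>1$ because $1/(1+|f|)$ is not a polynomial, and $C_r\to1$ by the Weierstrass theorem. So the sequence has infinitely many distinct values. Polynomial bounds on the Bayes error also arise from nearest neighbor rules (Cover & Hart, 1967; Devijver, 1979). The next theorem shows that the least possible degree determines the worst-case cost for all estimators.

*Table 1.* Worst-case number of labels for a $(C,\varepsilon)$-bound, with a known marginal.

| Factor | Labels |
|---|---|
| $C>2$ | $\Theta(k^{1/2}/\varepsilon)$ |
| $C_4<C<2$ | $\Theta(k^{3/4}/\varepsilon)$ |
| $C_r<C<C_{r-2}$ | $\Theta(k^{1-1/r}/\varepsilon)$ |

**Theorem 10.** *Let $\mathcal F$ be any $k$-dimensional space of measurable functions that contains the constants. Assume that the marginal is known and that $\mathbb P[y=+1\mid x]$ agrees almost surely with a member of $\mathcal F$. Let $r\ge2$ be even. Constants may depend on $C$ and $r$.*

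*(a) If $C>C_r$ and $\varepsilon,\delta\le1/4$, then for every marginal, $\mathcal O(k^{1-1/r}\varepsilon^{-1}\log(1/\delta))$ examples give a $(C,\varepsilon)$-bound with probability at least $1-\delta$.*

*(b) If $1<C<C_{r-2}$, $k$ is large enough and $\varepsilon$ is small enough, then for some marginal, $\Omega(k^{1-1/r}/\varepsilon)$ examples are necessary for success probability $3/4$.*

*Proof.* (a) Take $w=m$, $a=1$ and $\mathcal S=m\cdot(\mathcal F\cap L^2(m))$. Then $s$ and $t$ are the two posterior probabilities, and $s+t=1$. Let $R$ be optimal in (10), and put $G(s,t)=st\,R(s-t)$. Since $\max(s,t)=(1+|s-t|)/2$,
$$\min(s,t)\le G(s,t)\le C_r\min(s,t).$$
Let $\tau=\varepsilon/4$ and $D=\{L\le k/\tau\}$. By (1), the complement of $D$ has probability at most $\tau$. Thus $\int_D\widehat G_xm$ has mean in $[\mathcal B-\tau,C_r\mathcal B]$.

Take $N=Ak^{1-1/r}/\tau$ with $A$ large. The terms of order $2\le n\le r$ in (2) are at most a constant times
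$$\frac{(k/\tau)^{n-2}k}{N^n}=\frac{\tau^2k^{n/r-1}}{A^n}\le\frac{\tau^2}A,$$
and the higher terms vanish.

For the first-order terms we use Lemma 2(b). As $R$ is even, $R(f)-R(1)$ is divisible by $1-f^2$, which equals $4st$ at $f=s-t$. Therefore
$$1_D\partial_sG=R(1)\,t+h,\qquad|h|\lesssim st+1_{D^c}.$$
Since $\mathcal Kt=t$ and $p=sm\le m$,
$$\int\big(\mathcal K[1_D\partial_sG]\big)^2p\lesssim\int st^2m+\int h^2m\lesssim\mathcal B+\tau.$$
The derivative in $t$ is handled symmetrically. The total variance is thus $\mathcal O((\mathcal B+\tau)^2/A)$.

Choose $\gamma\le1/2$ with $(C_r+\gamma)/(1-\gamma)\le C$. For large $A$, Chebyshev's inequality puts the statistic between $(1-\gamma)\mathcal B-2\tau$ and $(C_r+\gamma)\mathcal B+\tau$ with probability $0.9$. Divide it by $1-\gamma$. Remove the Poisson sampling and take a median as in Theorem 7.

(b) Let $\ell(f)=(1-|f|)/2$. No polynomial $P$ of degree at most $r-1$ satisfies $\ell\le P\le C\ell$. Indeed, its even part would satisfy the same inequalities and vanish at $\pm1$. That is impossible for $r=2$. For $r\ge4$, the even part would equal $(1-f^2)R/4$ with $\deg R\le r-4$, contradicting $C<C_{r-2}$.

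By compactness, for some $\kappa>0$ no such polynomial lies strictly between $\ell-\kappa$ and $C\ell+\kappa$. Proposition 6 gives laws with the same first $r-1$ moments and
$$\int\ell\,d\pi_1\ge C\int\ell\,d\pi_0+2\kappa.$$

Choose $k$ points on which $\mathcal F$ can take arbitrary values. Let $\rho=4\varepsilon/\kappa\le1$. Give one point mass $1-\rho$ and the label $+1$. Give each other point mass $\rho/(k-1)$ and, under hypothesis $h$, an independent label mean $f_i\sim\pi_h$.

For large $k$, the average of the $\ell(f_i)$ is within $\kappa/(2C)$ of its mean with probability $15/16$. On these events, the Bayes errors under the two hypotheses satisfy $\mathcal B_1\ge C\mathcal B_0+4\varepsilon$. A $(C,\varepsilon)$-bound therefore yields a test whose two error probabilities sum to at most $5/8$.

If none of the $k-1$ light points is drawn $r$ times, the labels have the same conditional law under both hypotheses, because their likelihood has degree at most $r-1$ in each $f_i$. The complementary event has probability at most $(N\rho)^r/(k-1)^{r-1}$. This must be at least $3/8$, which proves the claim. □

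### 3.3. Bounded and Unbounded Domains with a Lipschitz Posterior

The same thresholds govern a nonparametric model.

**Theorem 11.** *Let $x\in\mathbb R^V$ have a known marginal, and let $\mathbb P[y=+1\mid x]$ be $K$-Lipschitz in the sup norm, with $K\ge1$. Fix an even $r$ and a factor $C_r<C<C_{r-2}$. For small $\varepsilon$, the worst-case number of examples needed for a $(C,\varepsilon)$-bound with probability $3/4$ is*

*(a) $\Theta(K^{V(1-1/r)}/\varepsilon)$ over marginals on $[0,1]^V$, for large $K$;*

*(b) $\Theta((K\varepsilon^{-1/d})^{V(1-1/r)}/\varepsilon)$ over marginals with $\mathbb E\|x\|_\infty^d\le1$, for any $d>0$.*

*The constants depend only on $C$, $V$ and $d$.*

*Proof.* For (a), replace $x$ by its bin in a grid of side $\gamma/K$. Let $\mathcal B'\ge\mathcal B$ be the resulting Bayes error. A bin on which the posterior does not cross $1/2$ contributes equally to both. On any other bin, both posterior probabilities are at least $1/2-\gamma$. Hence $\mathcal B'\le\mathcal B/(1-2\gamma)$. Choose $\gamma$ with $C(1-2\gamma)>C_r$, and apply Theorem 10(a) to the bins with this factor.

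For (b), grid the cube $\|x\|_\infty\le\varepsilon^{-1/d}$ and make its complement one more bin. That bin has mass at most $\varepsilon$, and rescaling $\varepsilon$ absorbs it.

For the lower bounds, any values in $[0,1]$ on a grid of spacing $1/K$ extend to a $K$-Lipschitz posterior. Use the construction of Theorem 10(b) on such a grid. In case (b), put the heavy point at the origin and the light points in $\|x\|_\infty\le\rho^{-1/d}$, which respects the moment condition. □

For fixed $K$, the optimal remainder in (b) is of order $N^{-1/(1+(V/d)(1-1/r))}$. The exponent of the rate is thus a step function of the leading constant $C$.

## 4. Shannon entropy

In this section we apply the same two ingredients to entropy. No boundedness or tail condition is needed beyond a finite variance of the log-density.

**Theorem 12.** *There is an absolute constant $c$ such that the following holds for every linear family $\mathcal S$ of dimension at most $k$, where $k\ge2$. Let $\delta\le1/4$ and $N\ge c(k/\log k)\log(1/\delta)$. Some estimator based on $N$ samples satisfies, for every density $p\in\mathcal S$ with $\nu=\operatorname{Var}_p[\log p(x)]<\infty$ and with probability at least $1-\delta$,*
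$$|\widehat{\mathcal H}-\mathcal H|\le c\,\frac{k\log(1/\delta)}{N\log k}+c\sqrt{\frac{(1+\nu)\log(1/\delta)}N}.\tag{11}$$
*The estimator does not use $\nu$.*

*Proof.* As in Theorem 7, it suffices to succeed with probability $3/4$, for large $k$ and $N\ge k/\log k$. Apply Lemma 3 with $n=N$. Put $s=p/w$ and $\psi(s)=s\log s-s+1$. Then
$$\mathcal H=-\int p\log w-\int\psi(s)\,w+W-1.\tag{12}$$
Let $\Delta(x)=\max(b/w,\sqrt{\Lambda L/N})$. Outside $Z$ we have $\max(0,1-\Delta)\le s\le1$, and
$$\int_{Z^c}\Delta^2w\lesssim k\Lambda/N.\tag{13}$$
Both $\psi(s)$ and $s\log^2s$ are at most $(s-1)^2$. Since $s\le M$, their integrals against $w$ over $Z$ are $\mathcal O(M^{-8})$.

Estimate the first integral in (12) by the average of $\log w$ over $N$ fresh samples. By (13),
$$\operatorname{Var}_p[\log w]\le2\nu+2\int s\log^2\!s\;w\lesssim\nu+k\Lambda/N.$$
So the expected error of this average is $\mathcal O(\sqrt{\nu/N}+\sqrt{k\Lambda}/N)$.

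For the second integral, let $r=\lfloor(\log k)/20\rfloor$. Choose a polynomial $G_x(s)$ of degree at most $r$ as follows.

- If $\Delta\le1/2$, work on $[1-\Delta,1]$ and truncate the series $\psi(s)=\sum_{j\ge2}(1-s)^j/(j(j-1))$. The error is at most $\Delta^{r+1}/r$.
- If $\Delta>1/2$, work on $[0,2\Delta]$ and use Proposition 5(b). The error is $\mathcal O(\Delta/r^2)$.

In both cases the interval has length at least $\Delta$, and it contains $s(x)$ when $x\notin Z$. On the interval, $|G_x-\psi|\lesssim\Delta^2/r^2$ and $|G_x|\lesssim\Delta^2$. By (13), the bias on $Z^c$ is $\mathcal O(k\Lambda/(N\log^2k))$.

Proposition 5(a) gives $|G_x^{(n)}|\lesssim7^rn!\,\Delta^{2-n}$. Since $arL/(N\Delta^2)\le1$, outside $Z$ we have
$$v\lesssim49^r\Delta^4\sum_{n=1}^r\Big(\frac{arL}{N\Delta^2}\Big)^n\lesssim\frac{\sqrt k\,\Delta^2L}N.$$
Thus $\sigma^2\lesssim k^{3/2}\Lambda/N^2\lesssim1$. Also $|G_x(s(x))|\lesssim1+\Delta$ outside $Z$, and $\Delta^2\le1+\Lambda L/N$. So Lemma 4 applies.

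Substitute the two estimates into (12). By Markov's inequality, with probability $3/4$ the error is at most a constant times
$$\frac{k\Lambda}{N\log^2k}+\frac{k^{3/4}\sqrt\Lambda}N+\sqrt{\frac\nu N}\lesssim\frac{k\Lambda}{N\log^2k}+\sqrt{\frac\nu N}.$$
If $N\le k^3$, the first term is $\mathcal O(k/(N\log k))$. Otherwise it is $\mathcal O(N^{-2/3}\log N)=\mathcal O(N^{-1/2})$. □

On an alphabet of size $k$ we have $\nu\lesssim\log^2k$. There (11) gives the minimax rate $k/(N\log k)+(\log k)/\sqrt N$ of Wu & Yang (2016) and Jiao et al. (2015).

## 5. Discussion

**Implications.** The union-bound argument of Honorio & Jaakkola (2013, Theorem 14) turns Theorem 12 into a guarantee for structure learning.

**Theorem 13.** *Consider $V\ge2$ variables and any collection of Bayesian network structures with at most $d$ parents per node. Assume that every marginal of at most $d+1$ variables lies in a known linear family of dimension at most $k$, with $k\ge2$, and has log-density variance at most $\nu$. For $\delta\le1/4$, put*
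$$N'=\frac N{(d+2)\log V+\log(1/\delta)},\qquad\mathcal L(\Pi)=-\frac1V\sum_i\mathcal H(x_i\mid x_{\pi_i}),$$
*where $\pi_i$ is the parent set of node $i$ in $\Pi$. If $N'\ge ck/\log k$, then with probability at least $1-\delta$, the maximizer $\widehat\Pi$ of the estimated score satisfies*
$$\max_\Pi\mathcal L(\Pi)-\mathcal L(\widehat\Pi)\lesssim\frac k{N'\log k}+\sqrt{\frac{1+\nu}{N'}}.$$

*Proof.* There are at most $V^{d+2}$ relevant marginals. Apply Theorem 12 to each with failure probability $\delta/V^{d+2}$. Every score is then estimated within twice the entropy error, so the regret is at most four times that error. □

For example, let each continuous variable be emitted independently, through known densities, from a hidden state with $h$ values. The hidden states may have any joint law. Then one can take $k=h^{d+1}$.

The multiplicative bounds cannot be matched by training a classifier and validating it. Even with noiseless labels and a known marginal on $k$ points, reaching error $\varepsilon$ takes $\Omega(k/\varepsilon)$ labels in the worst case (Ehrenfeucht et al., 1989). Theorem 10 certifies that such a classifier exists from $\mathcal O(\sqrt k/\varepsilon)$ labels.

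**Extension to approximate families.** Suppose that a weight $w\ge m$ of mass $W$ is known, as it is for densities with a known bound on a bounded domain. Then Lemma 3 is unnecessary. The estimator behind (7) and (8) can be used without clipping, and without assuming that $p,q\in\mathcal S$. In that case $s-t$ is the projection of $(p-q)/w$, so with a Poisson sample the expected error is at most a constant times
$$\sqrt W\,\Big[\inf_{g\in\mathcal S}\Big(\int\frac{(p-q-g)^2}w\Big)^{1/2}+\sqrt{\frac k{N\log k}}\Big].$$
The logarithmic gain therefore holds for any fixed system of splines, wavelets or kernel features.

**Concluding Remarks.** Our optimality statements concern the worst case over families or marginals, at fixed confidence. Particular families can be easier, and we do not claim that the dependence on $\delta$ is optimal. The estimators assume that integrals of known functions can be evaluated, and we have not analyzed the cost of doing so. Theorem 10 leaves open the threshold values $C=C_r$. We also do not know whether its exponents for $r\ge4$ survive a small misspecification of a general linear family.
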